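# A Divide-and-Conquer Algorithm with Arithmetic Cost Below $N\sqrt\kappa$ for Strongly Convex Optimization on Low-Dimensional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a sum of local functions on a graph of order $N$ with polynomial growth of dimension $d$. The objective consists of smooth convex terms, whose sum is strongly convex with condition number $\kappa$, and a separable convex penalty such as the $\ell^1$ norm. Accelerated gradient methods spend order $N\sqrt\kappa$ operations per digit of accuracy. We implement the divide-and-conquer algorithm of Emirov, Song and Sun so that each iteration halves the error in every $\ell^p$ norm and costs $N\kappa^{\gamma+o(1)}$ operations on real numbers, with $\gamma<1/2$ in three cases. A deterministic version has $\gamma=1/3$ for $d=2$ and $\gamma<1/2$ for all $d<3$. A randomized version, which relies on exact arithmetic in an essential way, has $\gamma<1/2$ for all $d<4$. If each term involves at most two variables, a randomized version has $\gamma<1/2$ in every dimension. The main tool is an accelerated method that replaces each term by a quadratic model and changes this model only polylogarithmically many times on average.

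## 1. Introduction

Estimation and control on sensor networks, power grids and meshes lead to optimization problems
$$
\min_{x\in\mathbb R^N}\Big\{F(x)=\sum_{i\in V}f_i(x)\Big\}\tag{1.1}
$$
on a graph $\mathcal G=(V,E)$ of order $N$, where $f_i$ involves only variables near the vertex $i$. Emirov, Song and Sun [12] proposed a divide-and-conquer (DAC) algorithm for (1.1). Fusion centers minimize $F$ on overlapping regions, and each keeps the central part of its solution. For smooth strongly convex problems on graphs with polynomial growth, they proved exponential convergence in every $\ell^p$ norm with regions whose size is independent of $N$. Related schemes are studied in [8, 13, 19, 20].

This settles how the cost depends on $N$, but not how it depends on the condition number $\kappa$. The regions grow with $\kappa$, and the local problems may be as badly conditioned as the global one. Accelerated proximal gradient methods also have cost linear in $N$, namely $O(N\sqrt\kappa)$ per digit of accuracy [4, 18]. In this paper we ask whether dividing the problem reduces the total amount of computation.

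For quadratic objectives, savings follow from classical tools. Schwarz preconditioning with overlap $s$ needs about $\sqrt\kappa/s$ iterations [21], and the subdomain matrices can be factored once by nested dissection [17]. In the plane this gives about $N\kappa^{1/4}$ operations, which we do not improve. For other objectives, including the LASSO, the Hessian may change by a factor $\kappa$ from one iterate to the next, so a factorization cannot simply be reused.

Interior point methods do reuse factorizations. For linear programs with $n$ variables and separators of size $n^{\nu}$, they achieve roughly $n+n^{1/2+2\nu}$ operations [9]. However, minimizers decouple only at distances of order $\sqrt\kappa$, and on a planar region of that radius this bound is again $\sqrt\kappa$ per vertex. Almost linear time is known for convex flow problems [6]. For general local terms, Dong, Jiang, Lee, Padmanabhan and Ye [10] showed that a nearly linear number of evaluations of the terms suffices, with a running time that is only shown to be polynomial.

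We prove that the cost per digit is at most $N\kappa^{\gamma+o(1)}$, with the following exponents. The terms are assumed convex, their smooth part is assumed strongly convex, and $d$ is the growth dimension of the graph.

| Setting | $\gamma$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $2\le d<3$; deterministic | $\frac{d-1}{d+1}$ | $\frac13$ | – |
| $2\le d<4$; randomized, exact arithmetic essential | $\frac{3d-2}{4d+4}$ | $\frac13$ | $\frac7{16}$ |
| terms in at most two variables, any $d$; randomized | $\frac{d}{2d+2}$ | $\frac13$ | $\frac38$ |

To our knowledge, these are the first bounds polynomially below $N\sqrt\kappa$ for general nonlinear problems of this kind in dimension $d\ge2$, even for the LASSO on a planar grid. No second derivatives are required. The algorithm also evaluates each term only polylogarithmically many times per digit on average, as in [10].

The main idea is to replace each term by a quadratic model that is deliberately too stiff. When the iterate leaves the trust region of a model, we replace the model, and the excess stiffness makes the energy of the method drop by a fixed amount. The total energy is small, so replacements are rare. Between replacements the method solves linear systems with fixed matrices.

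Several ingredients are borrowed. The models come from the entropic smoothing of Bubeck and Eldan [5], whose barrier is also used in [10]. Lazy Hessian updates go back to Karmarkar [15]. The accelerated scheme is that of Auslender and Teboulle [2], with inner steps in the spirit of gradient sliding [16]. The energy loss resembles the dry friction studied in [22].

All our bounds count operations on real numbers. We do not analyze rounding errors, the constants are large, and we make no claim about practical speed.

Section 2 contains the assumptions, and Section 3 describes the algorithm. Section 4 states the results on convergence and cost. All remaining proofs are in Section 5.

## 2. Preliminaries

### 2.1. Graphs with polynomial growth

Let $\mathcal G=(V,E)$ be a finite connected undirected graph, and let $B(i,r)$ be the set of vertices at geodesic distance at most $r$ from $i$.

**Assumption 2.1.** There are constants $d\ge1$ and $D_1$ such that
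$$
\#B(i,r)\le D_1(r+1)^d\qquad(i\in V,\ r\ge0).
$$

In particular, degrees are bounded. The assumption remains true when $d$ is increased, so results for $d=2$ also cover smaller dimensions.

### 2.2. Objective functions and cost

**Assumption 2.2.** There is an integer $m\ge 1$ such that
$$
f_i(x)=\sum_{a\in\mathcal A_i}g_a(x)+h_i(x(i)),\qquad \#\mathcal A_i\le m .
$$
Each term $g_a$, $a\in\mathcal A_i$, is convex and differentiable, and depends only on the variables in a set $S_a\subset B(i,m)$. Each $h_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The function $F_0=\sum_ag_a$ is $c$-strongly convex with $L$-Lipschitz gradient. We put $\kappa=L/c$ and assume $\kappa\ge2$.

Compared with [12], we allow the nonsmooth terms $h_i$, and we require the individual terms to be convex. Each $\nabla g_a$ is $L$-Lipschitz, because the first-order Taylor remainder of $g_a$ lies between $0$ and that of $F_0$. We write $\hat x$ for the minimizer of $F$.

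An *oracle call* returns the value and gradient of one $g_a$, or the value or proximal map of one $h_i$. An *operation* is an oracle call, a random bit, or an arithmetic operation, comparison or elementary function on real numbers. The parameters in the assumptions are known. Implied constants may depend on $d,D_1,m$ and on fixed exponents, but not on $N$, $c$ or $L$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=\langle x,Hx\rangle$.

### 2.3. Fusion centers

Fix an integer $R\ge2m$. Choose an unassigned vertex $\lambda$ and run a breadth-first search from it among the unassigned vertices. Stop when the size of the next layer is at most $R^{-d}$ times the number of visited vertices, and assign the visited set $D_\lambda$ to the fusion center $\lambda$. Repeat until $V$ is exhausted.

Let $D_{\lambda,r}$ be the $r$-neighborhood of $D_\lambda$ in $\mathcal G$. Then
$$
\operatorname{diam}D_{\lambda,R+2m}=O(R^{d+1}),\qquad \sum_\lambda\#D_{\lambda,R+2m}=O(N).\tag{2.1}
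$$
Indeed, a search that reaches radius $r$ satisfies $(1+R^{-d})^r\le D_1(r+1)^d$, which gives the first bound. Only $O(NR^{-d})$ edges join different sets $D_\lambda$, and each accounts for $O(R^d)$ additional vertices in the neighborhoods. This gives the second bound. The whole construction takes $O(N)$ operations.

### 2.4. Local linear systems

A *local family* on a set $W$ of $n$ points is a family of subsets $S_a\subset W$ with the following properties, for constants $k$ and $D$.

- Each set has at most $k$ points, and each point lies in at most $k$ sets.
- The graph $\Gamma$ joining points that share a set has at most $D(r+1)^d$ vertices in any ball of radius $r$.

For $W\subset V$, the nonempty sets $S_a\cap W$, together with the singletons, form a local family with constants depending only on $d,D_1,m$.

A *local matrix* has the form $B=I+\sum_aH_a$, where $0\preceq H_a\preceq\beta I$ is supported on $S_a\times S_a$ and $\beta\ge2$.

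**Definition 2.3.** A *solver of exponent* $\sigma\ge1$ maintains a local matrix, for a given $0<\delta<1$, under two kinds of requests:

- replace one matrix $H_a$;
- given $r$, return $q$ with $\|Bq-r\|\le\delta\|r\|$.

It must serve any $M$ adaptively chosen requests with $(n+M)\,n^\sigma\log^{O(1)}(n\beta/\delta)$ operations, including setup. A randomized solver must always answer correctly, and its cost is taken in expectation.

## 3. The divide-and-conquer algorithm and its implementation

Given $x^j$, let $w_\lambda^j$ minimize $F_0+\sum_{i\in D_{\lambda,R}}h_i$ over the variables in $D_{\lambda,R}$, with the other variables fixed at $x^j$. The center $\lambda$ computes an approximation $\tilde w^j_\lambda$, and the next iterate is assembled from these:
$$
\|\tilde w^j_\lambda-w^j_\lambda\|\le\varepsilon\,\big\|x^j|_{D_{\lambda,R}}-w^j_\lambda\big\|,\qquad x^{j+1}=\tilde w^j_\lambda\ \text{ on }D_\lambda .\tag{3.1}
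$$
This is the iteration of [12] with a relative tolerance. The center $\lambda$ needs only the data and variables on $D_{\lambda,R+2m}$.

The new part is the computation of $\tilde w^j_\lambda$. Section 5.4 reduces it, by smoothing and rescaling, to $O(\log(\kappa/\varepsilon))$ instances of the following task.

**Problem 3.1.** Let $P=\sum_ag_a$ be a sum of convex terms supported on a local family with $n$ points. All terms have $\beta$-Lipschitz gradients, where $\beta\ge\kappa\ge2$. Terms in two or more variables have $\kappa$-Lipschitz gradients. Assume that $P$ is $1$-strongly convex and $P(0)-\min P\le1$. Find $x$ with $P(x)-\min P\le3/4$.

### 3.1. Splitting into small blocks

Set
$$
s=\lceil\kappa^{1/(2d+2)}\rceil,\qquad J=1+\lfloor\log_2n\rfloor .
$$
We cover $\Gamma$ by ball growing, as in [1]. In one pass, let $A$ start as the set of points not yet in a core. Pick $i\in A$ and the least $l\ge0$ with
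$$
\#\big(A\cap B_\Gamma(i,2s(l+1))\big)\le2\,\#\big(A\cap B_\Gamma(i,2sl)\big).
$$
Make $A\cap B_\Gamma(i,2sl)$ a core, delete the larger ball from $A$, and repeat until $A$ is empty. We always have $l<J$. A pass puts at least half of the remaining points into cores, so $J$ passes suffice. Cores from the same pass are more than $2s$ apart.

The *blocks* $Q$ are the $s$-neighborhoods of the cores. Each point lies in at most $J$ blocks, each block has $O((sJ)^d)$ points, and the construction costs $O(n(sJ)^d)$.

Let $\chi_Q(i)=(1-\operatorname{dist}(i,\text{core of }Q)/s)_+$ and $w_Q=\chi_Q/\sum_{Q'}\chi_{Q'}$. The denominator is at least $1$. If $w_Q(i)>0$, then $Q$ contains $i$ and its neighbors. For neighbors $i,i'$,
$$
\sum_Q|w_Q(i)-w_Q(i')|\le2\sum_Q|\chi_Q(i)-\chi_Q(i')|\le 2J/s.\tag{3.2}
$$

Each block holds its own copy $x_Q\in\mathbb R^Q$ of the variables. Choose a point $i_a\in S_a$ for each term. For $X=(x_Q)_Q$ define
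$$
\bar X(i)=\sum_{Q\ni i}w_Q(i)x_Q(i),\qquad 
\mathcal R_a(X)=\Big(\sum_{Q\ni i}\big(w_Q(i)-w_Q(i_a)\big)x_Q(i)\Big)_{i\in S_a}.
$$
Let $\tilde g_a(x)=g_a(x)-g_a(0)-\langle\nabla g_a(0),x\rangle\ge0$ and $\alpha=1/(8kJ)$. An *element* is a pair $(Q,a)$ with $w_Q(i_a)>0$, and its function on $\mathbb R^{S_a}$ is
$$
\varphi_{Q,a}(x)=w_Q(i_a)\,\tilde g_a(x)+\tfrac\alpha2\|x\|^2 .
$$
There are $n_*=O(nJ)$ elements. We work with
$$
G(X)=S(X)+\sum_{(Q,a)}\varphi_{Q,a}(x_Q|_{S_a}),\qquad 
S(X)=\langle\nabla P(0),\bar X\rangle+\frac\kappa2\sum_a\|\mathcal R_a(X)\|^2 .
$$
Only $S$ couples different blocks. By (3.2), $\nabla S$ is $\theta^{-2}$-Lipschitz, where
$$
\theta=\min\Big\{\frac12,\ \frac{s}{2J\sqrt{k\kappa}}\Big\}.
$$

### 3.2. Stiff quadratic models

**Lemma 3.2.** Let $\varphi$ be an $\alpha$-strongly convex function of at most $k$ variables with $\beta'$-Lipschitz gradient. Let $\mu>0$ and $\ell=1+\frac k2\ln(\beta'/\alpha)$. To every point $z$ one can assign a quadratic function $m_z$, with Hessian $0\prec H_z\preceq4\beta'I$, such that whenever $\|x-z\|_{H_z}\le\sqrt\mu/4$:

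1. $m_z(x)+\langle\nabla m_z(x),u-x\rangle\le\varphi(u)+\mu\ell$ for all $u$;
2. $m_z(x)\ge\varphi(x)-\mu$;
3. if also $\|x-z\|_{H_z}\ge\sqrt\mu/8$, then $m_x(x)\le m_z(x)-\mu/1000$.

The vector $\nabla m_z(z)$ and the matrix $H_z$ can be computed deterministically with $O(\ell^2)$ operations, including evaluations of $\varphi$ and $\nabla\varphi$.

We call $z$ the *anchor* of $m_z$. The constant term of $m_z$ is used only in the analysis. We apply the lemma to every element, with $\beta'=2\beta$ and
$$
\mu=\frac1{8(\ell+1)n_*}.
$$
Let $M_Q$ be the sum of the current models in the block $Q$, and let $H_Q$ be its Hessian.

### 3.3. The local iteration

Put $T=\lceil16(J+4)/\theta\rceil$ and $\theta_l=1-(1-\theta)^{2^{-l}}$. Thus
$$
(1-\theta_{l+1})^2=1-\theta_l,\qquad \theta_l/2\le\theta_{l+1}\le\theta_l\le2^{-l}.
$$
Linear systems are solved with tolerance $\delta=(n\beta)^{-C_0}$, for a large constant $C_0$.

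> **Algorithm 1** (for Problem 3.1).
>
> **Initialization.** Set $X_0=Z_0=0$ and anchor every model at $0$.
>
> **Iteration.** For $t=0,\dots,T-1$:
>
> 1. Set $Y_t=(1-\theta)X_t+\theta Z_t$ and $(p_Q)_Q=Z_t-\theta\nabla S(Y_t)$.
> 2. In each block $Q$, let $x$ be the $Q$-component of $X_t$ and call Advance$(0)$. The resulting points form $X_{t+1}$.
> 3. Define $Z_{t+1}$ by $X_{t+1}=(1-\theta)X_t+\theta Z_{t+1}$.
>
> **Output.** $\bar X/2$, where $X=T^{-1}\sum_{t<T}X_t$.
>
> **Advance$(l)$.** Set $r=p_Q-x-\theta\nabla M_Q(x)$ and solve $(I+\theta\theta_lH_Q)q=r$ to tolerance $\delta$.
>
> - If $\theta_l\|q\|_{H_Q}\le\sqrt\mu/8$, *accept*: replace $x$ by $x+\theta_lq$. Then move to $x|_{S_a}$ each anchor $z$ in the block with $\|x|_{S_a}-z\|_{H_z}\ge\sqrt\mu/8$.
> - Otherwise *reject*, and call Advance$(l+1)$ twice in succession.

Before a step, every element is within $\sqrt\mu/8$ of its anchor in its own norm. After an accepted step it is within $\sqrt\mu/4$. Lemma 3.2 therefore applies throughout.

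## 4. Exponential convergence and computational cost

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, fix $\tau>0$, and suppose that one of the following holds:

1. $2\le d<3$ and $\gamma=\frac{d-1}{d+1}$;
2. $2\le d<4$ and $\gamma=\frac{3d-2}{4d+4}$;
3. $\#S_a\le2$ for all $a$ and $\gamma=\frac d{2d+2}$.

There are $R=O(\kappa\log\kappa)$ and $\varepsilon=\kappa^{-O(1)}$ such that, for every $x^0$, the iteration (3.1) satisfies
$$
\|x^j-\hat x\|_p\le2^{-j}\|x^0-\hat x\|_p,\qquad j\ge0,\quad1\le p\le\infty .
$$
Each iteration can be carried out with $O(N\kappa^{\gamma+\tau})$ operations in total, of which $N\log^{O(1)}(2\kappa)$ are oracle calls. Each fusion center handles $\kappa^{O(1)}$ vertices. The algorithm is deterministic in case 1. In cases 2 and 3, the operation count holds in expectation and the error bound always holds.

Case 1 uses sparse Cholesky factorizations. Case 2 uses very small pivots, which may produce numbers with polynomially many digits, so it should be read as a statement about exact arithmetic only.

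The theorem applies to the LASSO, which was treated numerically in [12].

**Corollary 4.2.** Let Assumption 2.1 hold with $d=2$. Let $H$ be a matrix with $H(i,i')=0$ for $i'\notin B(i,m)$ and $cI\preceq H^TH\preceq LI$, where $\kappa=L/c\ge2$. For $\eta\ge0$ and $0<\epsilon\le1/2$, the minimizer of $\frac12\|Hx-y\|^2+\eta\|x\|_1$ can be computed to relative error $\epsilon$ in every $\ell^p$ norm with $O(N\kappa^{1/3+\tau}\log(1/\epsilon))$ operations, for any fixed $\tau>0$.

Theorem 4.1 rests on a reduction from nonlinear problems to linear systems that holds in every dimension.

**Theorem 4.3.** Algorithm 1 solves Problem 3.1, and it moves anchors only $n\log^{O(1)}(n\beta)$ times. With a solver of exponent $\sigma$ for its blocks, it uses
$$
n\,\kappa^{\sigma d/(2d+2)}\log^{O(1)}(n\beta)
$$
operations, of which $n\log^{O(1)}(n\beta)$ are oracle calls.

The key estimate is the energy inequality (5.7), in which every change of model has a fixed price. By Theorem 4.3, any solver of exponent $\sigma<1+1/d$ improves on $\sqrt\kappa$. The next theorem supplies such solvers.

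**Theorem 4.4.** For local families of dimension $d$ there are:

1. a deterministic solver of any exponent $\sigma>2-2/d$, if $d\ge2$;
2. a randomized solver of any exponent $\sigma>3/2-1/d$, if $d\ge2$;
3. a randomized solver of exponent $1$, if all sets have at most two points.

## 5. Proofs

### 5.1. Proof of Lemma 3.2

Replacing $\varphi$ by $\varphi/\mu$, we may assume $\mu=1$. We may also take $k$ to be the number of variables. Let
$$
\Theta(y)=\ln\int e^{\langle y,x\rangle-\varphi(x)}dx,\qquad b=\Theta^*+\tfrac k2\ln(2\pi/\alpha),
$$
where $*$ denotes the convex conjugate. The first three derivatives of $\Theta$ at $y$ are the mean, covariance and third central moment of the log-concave density proportional to $e^{\langle y,x\rangle-\varphi(x)}$.

Linear images of log-concave laws are log-concave, and a centered real log-concave variable $\xi$ satisfies $|\mathbb E\xi^3|\le2(\mathbb E\xi^2)^{3/2}$ [5]. Hence $\Theta$ is self-concordant, and so is $b$ [18, §5.1]. Write $\|\cdot\|_z$ for the norm given by $\nabla^2b(z)$, and $\|\cdot\|_z^*$ for its dual. By [18, §5.1],
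$$
\omega(\|u-z\|_z)\le b(u)-b(z)-\langle\nabla b(z),u-z\rangle\le\omega_*(\|u-z\|_z).\tag{5.1}
$$
Here $\omega(t)=t-\ln(1+t)$, its conjugate is $\omega_*(t)=-t-\ln(1-t)$, and the upper bound requires $\|u-z\|_z<1$.

Comparison with Gaussian integrals gives
$$
\tfrac k2\ln(2\pi/\beta')\le\Theta-\varphi^*\le\tfrac k2\ln(2\pi/\alpha),\qquad\text{and hence}\qquad\varphi\le b\le\varphi+\ell-1.\tag{5.2}
$$
The Cramér–Rao inequality gives $\nabla^2\Theta\succeq I/\beta'$, so $\nabla^2b\preceq\beta'I$.

*The model.* We compute below a vector $y$ and a matrix $H_z$ with
$$
\|y-\nabla b(z)\|_z^*\le\tfrac1{100},\qquad2\nabla^2b(z)\preceq H_z\preceq4\nabla^2b(z).\tag{5.3}
$$
Define
$$
m_z(x)=b(z)+\langle y,x-z\rangle+\tfrac12\|x-z\|_{H_z}^2 .
$$
Let $t=\|x-z\|_{H_z}\le1/4$. Then $\|x-z\|_z\le t/\sqrt2$ and $\omega_*(t/\sqrt2)\le t^2/3$. By (5.1),
$$
m_z(x)-b(x)\ge t^2/6-t/100 .
$$
With (5.2), this proves property 2. For $t\ge1/8$ the right side exceeds $1/1000$. Since $m_x(x)=b(x)$, property 3 follows.

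Next, $\|\nabla m_z(x)-\nabla b(z)\|_z^*\le1/100+2t\le0.51$. The left side of property 1 equals $b(z)+\langle\nabla m_z(x),u-z\rangle-t^2/2$. By (5.1), this is at most
$$
b(u)+0.51\|u-z\|_z-\omega(\|u-z\|_z)\le b(u)+\omega_*(0.51)\le b(u)+1 .
$$
Now (5.2) gives property 1.

*The computation.* The function $\Psi(y)=\Theta(y)-\langle y,z\rangle$ is minimized at $y_*=\nabla b(z)$, and $\nabla^2b(z)=\nabla^2\Theta(y_*)^{-1}$. Put $y_0=\nabla\varphi(z)$. By (5.2) and the $1/\beta'$-strong convexity of $\varphi^*$, we have $\Psi(y_0)-\min\Psi\le\ell$, and $\Psi(y)\le\Psi(y_0)$ implies $\|y-y_0\|^2\le2\beta'\ell$.

For such $y$ we can approximate $\nabla\Theta(y)$ and $\nabla^2\Theta(y)$ to any fixed accuracy in the local norm, with $O(\ell)$ operations. To see this, let $f=\varphi-\langle y,\cdot\rangle$. Its minimizer is within $\sqrt{2\beta'\ell}/\alpha$ of $z$, so the ellipsoid method finds $x_0$ with $f(x_0)\le\min f+1$ in $O(\ell)$ steps.

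The set $\{f\le f(x_0)+1\}$ contains a ball of radius $\sqrt{2/\beta'}$ and has diameter at most $4/\sqrt\alpha$. In $O(\ell)$ further steps, the shallow-cut ellipsoid method finds affine coordinates in which this set lies between the unit ball and a concentric ball of radius depending only on $k$ [14, §4.6].

In these coordinates, $e^{f(x_0)-f}$ is at most $e$ everywhere and at least $1/e$ on the unit ball. By convexity it decays exponentially, with constants depending only on $k$. Its superlevel sets are convex, so Riemann sums on a fixed cube approximate its moments of order at most two on that cube with error $O(\text{mesh})$. A constant number of evaluations therefore gives the mean and covariance to any fixed accuracy. The covariance is bounded above and below, which proves the claim.

Now start from $y_0$. While the estimated Newton decrement of $\Psi$ exceeds $10^{-3}$, take a step of estimated local length $10^{-4}$ in the estimated Newton direction. If the fixed accuracy is small enough, the upper bound in (5.1), applied to $\Psi$, shows that each step lowers $\Psi$ by an absolute constant. So there are $O(\ell)$ steps.

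At the end the true decrement is at most $0.002$. By self-concordance, the last point $y$ is within $1/100$ of $y_*$ in the local norm at $y_*$, and the Hessians at the two points agree within a factor $1.01$. Taking $H_z$ to be three times the inverse of the estimated covariance gives (5.3). ∎

### 5.2. Proof of Theorem 4.3

**Step 1: comparison of $G$ with $P$.** On $S_a$ we have $\bar X=\sum_Qw_Q(i_a)x_Q+\mathcal R_a(X)$. Also $\mathcal R_a=0$ when $\#S_a=1$. Convexity and smoothness therefore give, for every term,
$$
\tilde g_a(\bar X/2)\le\frac12\sum_Qw_Q(i_a)\tilde g_a(x_Q)+\frac\kappa4\|\mathcal R_a(X)\|^2 .
$$
Summing over $a$, we obtain
$$
P(\bar X/2)-P(0)\le G(X)/2,\qquad\text{and so}\qquad G\ge-2.\tag{5.4}
$$

Let $x_*$ minimize $P$, let $\Delta=P(0)-P(x_*)\le1$, and put $U=(x_*|_Q)_Q$. Then $\|x_*\|^2\le2$, $\bar U=x_*$ and $\mathcal R_a(U)=0$. By the choice of $\alpha$,
$$
\|U\|^2\le2J,\qquad-\Delta\le G(U)\le-\Delta+1/8 .
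$$
Let $\mathcal M_t$ be the sum of all models at the start of iteration $t$, and set
$$
E_t=S(X_t)+\mathcal M_t(X_t)-G(U)-\mu\ell n_* .
$$
Properties 1 and 2 of Lemma 3.2 give
$$
E_0\le1,\qquad E_t\ge G(X_t)-G(U)-1/8\ge-3.\tag{5.5}
$$

**Step 2: bounds within one iteration.** We argue by induction on $t$. Assume that $\|Z_{t'}\|=O(\sqrt J)$ for $t'\le t$, with the constant supplied by (5.8) below. The same bound holds for the convex combinations $X_t$ and $Y_t$.

Call a quantity *moderate* if it is at most $(n\beta)^C$, for a constant $C$ independent of $C_0$. Then $1/\mu$, $1/\theta$ and $\|H_Q\|$ are moderate. So is $\|p_Q\|$, since $\|\nabla P(0)\|^2=O(\beta\Delta)$.

Fix a block and drop the index $Q$. Consider
$$
\psi(x)=\tfrac12\|x-p\|^2+\theta M(x),
$$
whose gradient is $-r$. Put $B=I+\theta\theta_lH$. An accepted step changes $\psi$ by at most
$$
\theta_l\big(\tfrac12\|q\|_B^2-\langle r,q\rangle\big)=\tfrac{\theta_l}2\big(\|Bq-r\|^2_{B^{-1}}-\|r\|_{B^{-1}}^2\big).
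$$
This is nonpositive when $\delta^2\|B\|\le1$. Moving an anchor also lowers $\psi$, by property 3. The initial value of $\psi$ is moderate by property 1, and $M\ge-\mu n_*$ at the current point by property 2. Hence $\|x\|$ stays moderate.

For each element, properties 1 and 2 give, for every vector $\zeta$,
$$
\langle\nabla m_z(x),\zeta\rangle\le\varphi(x+\zeta)-\varphi(x)+\mu(\ell+1).
$$
Taking unit vectors $\zeta$ shows that $\|\nabla M(x)\|$ is moderate. Thus $\|r\|$ and $\|q\|\le2\|r\|$ are moderate. Since $\theta_l\le2^{-l}$, every call at some level $l_0=O(\log(n\beta))$ is accepted. In particular, Advance$(0)$ terminates.

**Step 3: the inequality for one block.** An *event* is either the move of an anchor, or an accepted call that is the first of the two calls made by a rejected call.

For an event of the second kind, the accepted call at level $l+1$ and the rejected call at level $l$ have the same $r$ and $H$. The exact step at level $l$ is $\theta_l(I+\theta\theta_lH)^{-1}r$. Diagonalizing $H$ shows that the exact step at level $l+1$ has at least half its $H$-norm. For large $C_0$, each computed step differs from the exact one by at most $\sqrt\mu/64$ in that norm. The accepted step therefore has $H$-norm at least $\sqrt\mu/32$.

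Consider any accepted step, with $\vartheta=\theta_l$, $x'=x+\vartheta q$ and $v=x+q$. Since $M$ is quadratic,
$$
M(x')=(1-\vartheta)M(x)+\vartheta\big[M(x')+\langle\nabla M(x'),v-x'\rangle\big]-\tfrac{1-\vartheta}2\|x'-x\|_H^2 .
$$
Let $u=x_*|_Q$, and let $\Phi$ be the sum of $\varphi_{Q,a}(u)+\mu\ell$ over the elements of $Q$. By property 1, the bracket is at most $\Phi+\langle\nabla M(x'),v-u\rangle$. Moreover,
$$
\theta\nabla M(x')=p-v-(r-Bq).
$$
By Step 2, $|\langle r-Bq,v-u\rangle|\le\theta/(16n)$ for large $C_0$. Let $M'$ be the model after the anchors have been moved. Then
$$
M'(x')\le(1-\vartheta)M(x)+\vartheta\Big[\Phi+\frac{\langle p-v,v-u\rangle}\theta+\frac1{16n}\Big]-2^{-12}\mu\cdot\#\{\text{events in this step}\}.
$$

Let $\vartheta_1,\vartheta_2,\dots$ be the fractions of the accepted steps within Advance$(0)$, and let $v_1,v_2,\dots$ be the corresponding vectors. Since $\prod_i(1-\vartheta_i)=1-\theta$, the weights $\pi_i=\vartheta_i\prod_{i'>i}(1-\vartheta_{i'})$ sum to $\theta$. If $x$ now denotes the initial point, the final point is
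$$
x^+=(1-\theta)x+\theta z^+,\qquad z^+=\theta^{-1}\sum_i\pi_iv_i .
$$
So $z^+$ is the $Q$-component of $Z_{t+1}$.

We chain the inequalities for the accepted steps and use the concavity of $v\mapsto\langle p-v,v-u\rangle$. Since $1-\theta\ge1/2$, the final model $M^+$ satisfies
$$
M^+(x^+)\le(1-\theta)M(x)+\theta\Phi+\langle p-z^+,z^+-u\rangle+\frac\theta{16n}-2^{-13}\mu\cdot\#\{\text{events in }Q\}.\tag{5.6}
$$

**Step 4: the energy inequality.** We have $X_{t+1}-Y_t=\theta(Z_{t+1}-Z_t)$. Since $S$ is convex with $\theta^{-2}$-Lipschitz gradient,
$$
S(X_{t+1})\le(1-\theta)S(X_t)+\theta S(U)+\theta\langle\nabla S(Y_t),Z_{t+1}-U\rangle+\tfrac12\|Z_{t+1}-Z_t\|^2 .
$$
Add (5.6) for all blocks, of which there are at most $n$. The terms containing $\nabla S(Y_t)$ cancel. If $K_t$ is the number of events in iteration $t$, we get
$$
E_{t+1}+\tfrac12\|Z_{t+1}-U\|^2+2^{-13}\mu K_t\le(1-\theta)E_t+\tfrac12\|Z_t-U\|^2+\frac\theta{16}.\tag{5.7}
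$$
Summing, for $t\le T$,
$$
\theta\sum_{t'<t}E_{t'}+E_t+\tfrac12\|Z_t-U\|^2+2^{-13}\mu\sum_{t'<t}K_{t'}\le1+J+\frac{\theta t}{16}.\tag{5.8}
$$
Since $E_{t'}\ge-3$ and $\theta T=O(J)$, this gives $\|Z_t\|=O(\sqrt J)$ with an absolute constant, which closes the induction. It also gives
$$
\sum_{t<T}K_t=O(J/\mu)=O(nJ^2\ell).\tag{5.9}
$$

Taking $t=T$ in (5.8), we find
$$
\frac1T\sum_{t<T}E_t\le\frac{J+4}{\theta T}+\frac1{16}\le\frac18 .
$$
By (5.5) and convexity, the average $X$ satisfies $G(X)\le G(U)+1/4\le-\Delta+3/8$. Then (5.4) yields
$$
P(\bar X/2)-\min P\le\Delta/2+3/16\le3/4 .
$$

**Step 5: the cost.** Each block keeps one solver for each of the $l_0+1$ matrices $I+\theta\theta_lH_Q$. Moving an anchor costs $O(\ell^2)$ operations and $l_0+1$ replacement requests. Apart from initialization, oracle calls occur only at these moves. Thus (5.9) gives the stated numbers of moves and oracle calls.

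Starting from a rejected call and always following the first recursive call, we reach an event within $l_0$ levels. Hence there is one call of Advance per block and iteration, and at most $2l_0\sum_tK_t$ further calls. Each needs one solve and $O(\#Q)$ other operations. Computing $\nabla S$ costs $O(nJ)$.

Ignore powers of $\log(n\beta)$. Then $T=O(\sqrt\kappa/s)$, $\#Q=O(s^d)$ and $\sum_Q\#Q=O(n)$. The total cost, including setup, is
$$
O\Big(\frac{\sqrt\kappa}s\,n\,s^{d(\sigma-1)}+n\,s^{d\sigma}\Big).
$$
Since $s^{d+1}\asymp\sqrt\kappa$, both terms are $O(n\kappa^{\sigma d/(2d+2)})$. ∎

### 5.3. Proof of Theorem 4.4

For parts 1 and 2, fix $\nu$ with $1-1/d<\nu<1$. Then $\nu>1/2$. We omit polylogarithmic factors from the costs.

**Separators.** Consider a subgraph of $\Gamma$ with $t$ vertices, and put $\zeta=Ct^{-1/d}\ln t$. Grow a breadth-first ball until the next layer has at most $\zeta$ times as many vertices. Put that layer into the separator, remove the ball and the layer, and repeat.

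For large $t$ the radii are $O(\zeta^{-1}\ln t)$, so each ball has at most $t/2$ vertices if $C$ is large. We thus find, in linear time, $O(t^\nu)$ vertices whose removal leaves two mutually nonadjacent sets of at most $2t/3$ vertices each.

**Replacements.** Suppose that a matrix can be preprocessed at cost $C_{\rm pre}$, after which each system is solved exactly at cost $C_{\rm sol}\ge n$. Replacing one $H_a$ amounts to $O(1)$ rank-one changes with $O(1)$ nonzero entries. We add the new term before subtracting the old one, so that all intermediate matrices are $\succeq I$.

After $j$ changes, the Woodbury formula solves a system with two base solves and $O(j^2)$ further operations. The inverse of its $j\times j$ capacitance matrix can be updated by bordering, with one base solve and $O(j^2)$ operations, if the earlier solution vectors are stored. We preprocess again after $\sqrt{C_{\rm sol}}$ changes. The amortized cost of a request is then
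$$
O\big(C_{\rm sol}+C_{\rm pre}/\sqrt{C_{\rm sol}}\big).\tag{5.10}
$$

**Part 1.** If all subgraphs have separators of size $O(t^\nu)$ with $\nu>1/2$, generalized nested dissection computes a Cholesky factor with $O(n^{2\nu})$ entries in $O(n^{3\nu})$ operations [17]. So (5.10) is $O(n^{2\nu})$, and the setup costs $O(n\cdot n^{2\nu})$. This gives exponent $2\nu$.

**Part 2.** We combine the marching idea [3] with block Krylov inversion [11]. Order the vertices recursively, with each separator before its two sides. Then there is an integer $w$, with $\sqrt n\le w\le n$ and $w=O(n^\nu)$, such that for every $t$ fewer than $w$ of the first $t$ vertices have a neighbor beyond position $t$.

At least $t-w+1$ rows of $B$ are therefore supported in the first $t$ columns. Choose distinct rows $i_1,\dots,i_{n-w}$ so that row $i_j$ is supported in the first $j+w-1$ columns. Let $B'$ be obtained from $B$ by placing $\delta/2$ in each position $(i_j,j+w)$.

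Since $\|B'-B\|\le\delta/2$ and $B\succeq I$, the matrix $B'$ is invertible, and $q=(B')^{-1}r$ satisfies $\|Bq-r\|\le\delta\|r\|$. This remains true during and after replacements. It therefore suffices to solve systems with $B'$ exactly.

The rows $i_1,\dots,i_{n-w}$ and the columns $w+1,\dots,n$ of $B'$ form a sparse invertible triangular matrix. Its Schur complement $\Sigma$ is invertible and has order $w$. Both $\Sigma$ and $\Sigma^T$ can be applied to a vector with $O(n)$ operations. A system with $B'$ reduces, at cost $O(n)$, to one with $\Sigma$.

Let $n_1=\lceil\sqrt n\rceil$ and $n_2=\lceil w/n_1\rceil$, and pad $\Sigma$ by an identity block to order $n_1n_2$. Let $\Pi$ consist of $n_2$ stacked copies of $I_{n_1}$, and let $\Omega=\operatorname{diag}(\omega_1I_{n_1},\dots,\omega_{n_2}I_{n_1})$. We use two facts from [11].

- If the leading principal minors of $A$ of orders $n_1,2n_1,\dots,n_2n_1$ are nonzero and $C=\Omega A\Omega$, then the determinant of $K=[\Pi,C\Pi,\dots,C^{n_2-1}\Pi]$ is a nonzero polynomial in $\omega_1,\dots,\omega_{n_2}$.
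- An invertible block Hankel matrix with $n_2\times n_2$ blocks of order $n_1$ can be preprocessed with $O(n_2n_1^3)$ operations, after which each system costs $O(n_2n_1^2)$, up to polylogarithmic factors.

Take $A=\Sigma^T\Sigma$, which is positive definite. The degree of $\det K$ is polynomial in $n$. By the Schwartz–Zippel lemma, random positive integers $\omega_i$ of polynomial size make $K$ invertible with probability at least $1/2$. In that case
$$
\Sigma^{-1}=\Omega K\,(K^TCK)^{-1}K^T\Omega\,\Sigma^T ,
$$
and $K^TCK$ is block Hankel, with blocks $\Pi^TC^j\Pi$, $1\le j<2n_2$.

Computing these blocks costs $O(n_1n_2n)$. Applying $K$ or $K^T$ to a vector costs $O(n_2n)$. Hence
$$
C_{\rm pre}=O(n^{1+\nu}),\qquad C_{\rm sol}=O(n^{1/2+\nu}).
$$
We check each base solve by substitution and redraw $\Omega$ upon failure, which takes at most two draws per preprocessing on average. Since $\nu>1/2$, (5.10) is $O(n^{1/2+\nu})$. This gives exponent $1/2+\nu$.

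**Part 3.** Here $B$ is a sum of $O(n)$ matrices $vv^T$, where each $v$ has at most two nonzero entries. We use the standard doubling of variables, with a twin $i^-$ for each index $i$. Replace $v=ae_i+a'e_{i'}$ by

- the two vectors $ae_i+a'e_{i'}$ and $ae_{i^-}+a'e_{i'^-}$, if $aa'\le0$;
- the two vectors $ae_i-a'e_{i'^-}$ and $ae_{i^-}-a'e_{i'}$, if $aa'>0$.

The resulting matrix maps $(x,-x)$ to $(Bx,-Bx)$. It has nonpositive off-diagonal entries, eigenvalues in $[1,O(\beta)]$, and an explicit factorization $AA^T$ with at most two nonzero entries in each of the $O(n)$ columns of $A$.

Daitch and Spielman [7] solve systems with such matrices to relative error $\delta'$ in the energy norm, with $n\log^{O(1)}(n\beta/\delta')$ expected operations. We apply their algorithm to the right side $(r,-r)$, with $\delta'$ a small multiple of $\delta/\sqrt\beta$, and take half the difference of the two parts of the answer. We check the residual and repeat if necessary. Replacements cost $O(1)$. ∎

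### 5.4. Proof of Theorem 4.1

**The local problems.** Fix a center and let $W=D_{\lambda,R}$. In this part, regard $F_0$ as a function on $\mathbb R^W$, with the other variables fixed. Let $x^\circ=x^j|_W$ and $w=w_\lambda^j$. Put $\xi=-\nabla F_0(x^\circ)$ and $\beta_0=4L\kappa/\varepsilon^2$, and define
$$
\tilde h_i(t)=\min_{t'}\Big\{h_i(t')+\xi(i)(t-t')+\frac{\beta_0}2(t-t')^2\Big\}.
$$
This function is convex with $\beta_0$-Lipschitz derivative, and it is evaluated with $O(1)$ oracle calls.

Let $w'$ minimize $P=F_0+\sum_{i\in W}\tilde h_i$. Set $y=-\nabla F_0(w')$ and $\xi_*=-\nabla F_0(w)$. These are subgradients of $\sum_{i\in W} h_i$ at $w'-(y-\xi)/\beta_0$ and at $w$, respectively. Strong convexity and monotonicity give
$$
c\|w'-w\|^2\le-\langle y-\xi_*,w'-w\rangle\le-\frac{\langle y-\xi_*,y-\xi\rangle}{\beta_0}\le\frac{\|\xi-\xi_*\|^2}{4\beta_0}.
$$
Since $\|\xi-\xi_*\|\le L\|x^\circ-w\|$, we get $\|w'-w\|\le\frac\varepsilon4\|x^\circ-w\|$.

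The computable number $\Delta_0=\|\nabla P(x^\circ)\|^2/(2c)$ satisfies
$$
P(x^\circ)-\min P\le\Delta_0\le\frac{(L+\beta_0)^2}{2c}\|x^\circ-w'\|^2 .
$$
If $\Delta_0=0$, then $x^\circ=w'$ and we are done. Otherwise, given a point and a positive upper bound for its optimality gap, translation and scaling produce an instance of Problem 3.1 with $\beta=\beta_0/c$. Algorithm 1 multiplies the bound by $3/4$. After $O(\log(\kappa/\varepsilon))$ runs, we have a point within $\frac\varepsilon4\|x^\circ-w'\|$ of $w'$. This point satisfies (3.1).

**Convergence.** Regard $F_0$ again as a function on $\mathbb R^N$. Extend $w$ to $V$ in two ways: by $x^j$ to get $u$, and by $\hat x$ to get $u'$. Let $e_\lambda$ be the Euclidean norm of $x^j-\hat x$ on $D_{\lambda,R+2m}$.

The optimality conditions give $\langle\nabla F_0(u)-\nabla F_0(\hat x),u'-\hat x\rangle\le0$. The components of $\nabla F_0$ in $W$ depend only on variables in $D_{\lambda,R+2m}$. Therefore
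$$
c\|u'-\hat x\|^2\le\langle\nabla F_0(u')-\nabla F_0(u),u'-\hat x\rangle\le Le_\lambda\|u'-\hat x\|,
$$
and so $\|u'-\hat x\|\le\kappa e_\lambda$.

Let $\mathcal T$ be the proximal gradient map of $F$ with step $1/L$. It is a $(1-1/\kappa)$-contraction with fixed point $\hat x$. Its $i$-th component depends only on variables in $B(i,2m)$, and $\mathcal Tu=u$ on $W$. By induction, $\mathcal T^lu'=u$ on $D_{\lambda,R-2ml}$ whenever $2ml\le R$.

Take $l=\lfloor R/2m\rfloor$. Together with (3.1), this gives, for $i\in D_\lambda$,
$$
|x^{j+1}(i)-\hat x(i)|\le\varrho\,e_\lambda,\qquad\varrho=\kappa(1-1/\kappa)^{\lfloor R/2m\rfloor}+\varepsilon(1+\kappa).
$$
By (2.1), $e_\lambda$ is at most the sum of $|x^j-\hat x|$ over a ball of radius $O(R^{d+1})$ about $i$. The Schur test and Assumption 2.1 now yield
$$
\|x^{j+1}-\hat x\|_p\le O(R^{d(d+1)})\,\varrho\,\|x^j-\hat x\|_p,\qquad1\le p\le\infty .
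$$
Choose $R=\lceil C_1\kappa\ln\kappa\rceil$ and then $\varepsilon=\kappa^{-C_2}$, with large constants $C_1$ and $C_2$. The factor is then at most $1/2$.

**Total cost.** By (2.1), each local problem has $n=\kappa^{O(1)}$ variables, and these numbers sum to $O(N)$. Also $\beta=\kappa^{O(1)}$. By Theorem 4.3, one iteration uses $N\log^{O(1)}(2\kappa)$ oracle calls and
$$
N\kappa^{\sigma d/(2d+2)}\log^{O(1)}(2\kappa)
$$
operations. The values $\sigma=2-2/d$, $3/2-1/d$ and $1$ give the three stated exponents $\gamma$. Theorem 4.4 provides solvers with exponents equal or arbitrarily close to these values, which completes the proof. ∎
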